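# How Long Does a Random Cut Forest Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust random cut tree maintained on a stream has, at each moment, the law of a tree built from scratch. We ask how long it takes to become independent of its own past. Take $n$ samples from a density bounded above and below on a cube of dimension $d\le n$. We prove that the answer is $(d\sqrt n)^{(1+o(1))\log_2 n}$ turnovers of the sample. Before this time scale the original root cut survives, and after it no original cut is left. In fixed dimension, under random replacement, the fraction of cuts that outlive $t$ turnovers is $2^{-\sqrt{2\log_2 t}}$ up to powers of $\log t$. The cause is that the update rules obey the constraint of the East model of glasses.

## 1. Introduction

Randomized sketches of streams are usually certified one moment at a time. The random cut forest of Guha et al. (2016) has an exact certificate of this kind: insertions and deletions preserve the law of every tree. A detector, however, consults the same trees for a long time, and the certificate does not say whether an unlucky tree will still be unlucky later. This raises two questions: (1) when does a maintained tree become independent of its earlier state? and (2) how much of the original tree is left at a given time? We answer both. To our knowledge neither has been studied.

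We first recall the data structure. A *cut* is a coordinate together with a threshold. Let $\ell(S)$ be the sum of the side lengths of the bounding box of $S$.

**Definition 1** (Guha et al., 2016) *A **random cut tree** $T\sim\mathcal T(S)$ splits $S$ by a cut drawn uniformly from the cuts through its bounding box, a set of total length $\ell(S)$, and recurses on both parts.*

1. *To **delete** $p$, remove its leaf and replace its parent by its sibling. Call the result $T-p$.*
2. *To **insert** $p$ at a node with point set $V$, starting at the root, draw a uniform cut through the bounding box of $V\cup\{p\}$. If it separates $p$ from $V$, it becomes the parent of $p$ and of that node. Otherwise discard it and follow the stored cut.*

Let $\mu$ have a density on $[0,1]^d$ whose supremum is at most $R$ times its infimum, for a constant $R$. All logarithms are binary.

**Definition 2** *The **stream** starts from independent points $X=(X_1,\dots,X_n)$ with law $\mu$ and a tree $T\sim\mathcal T(X)$. A **step** on slot $i$ deletes $X_i$ and inserts a fresh point from $\mu$ in its place. Slots are taken in cyclic order (**sliding window**) or uniformly at random (**random replacement**). A **window** is $n$ steps, and $\omega_t$ is the pair $(X,T)$ after $t$ windows.*

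Two guesses for question (1) suggest themselves. The data are renewed within a few windows, so the tree might be renewed in polynomial time. On the other hand, a cut is removed only when one of its sides empties, so a central cut might last for exponential time. Both guesses are wrong. Put
$$\Lambda=\tfrac12\log^2n+\log n\log d,\qquad t_\pm=\big\lceil 2^{\Lambda\pm C\log n\log\log n}\big\rceil ,$$
where $C$ is a sufficiently large constant depending only on $R$.

**Theorem 1** *Under either replacement scheme, as $n\to\infty$ and uniformly in $d\le n$:*

*(a) With probability $1-o(1)$, the initial root cut survives $t_-$ windows. At any given $t\le t_-$, it is the root cut with probability $1-o(1)$.*

*(b) With probability at least $1-1/n$, no initial cut survives $t_+$ windows.*

The same time scale governs all statistics of the tree together. Let $\rho(t)$ be the supremum of the correlation of $f(\omega_0)$ and $g(\omega_t)$ over square-integrable $f,g$. Define the **memory** of the tree as $\tau=\min\{t:\rho(t)\le\frac12\}$.

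**Theorem 2** *Under either scheme, for large $n$ and all $d\le n$, we have $t_-\le\tau\le t_+$.*

For question (2), let $N(t)$ be the expected number of initial cuts present after $t$ windows.

**Theorem 3** *Fix $d$ and $R$, and use random replacement. There are constants $C',t_0$ such that for all $n$ and all $t\ge t_0$,*
$$n\,2^{-\sqrt{2\log t}}(\log t)^{-C'}\ \le\ N(t)\ \le\ n\,2^{-\sqrt{2\log t}}(\log t)^{C'},$$
*where the lower bound is asserted whenever it is at least $1$.*

Thus $n^{1-o(1)}$ cuts outlive any polynomial number of windows. The lower bound in Theorem 3 holds for both schemes and needs only a density bounded below on some cube. It gives $\tau\ge n^{(1/2-o(1))\log n}$ for every such distribution, including Gaussian mixtures.

Sections 2 and 3 state the steps of the argument. All proofs are in the supplementary material that follows the references.

## 2. Measuring Memory

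We identify an internal node with its cut, and write $\ell(v)$ for the value of $\ell$ on its point set. The *region* of a node is the intersection of the half-spaces selected by its ancestors. The first lemma restates the maintenance theorem of Guha et al. (2016) with densities.

**Lemma 1** *A tree has density $\prod_v1/\ell(v)$ under $\mathcal T(S)$, with respect to Lebesgue measure on its thresholds. If $v$ is the parent of $p$ in $T$, then inserting $p$ into $T-p$ produces $T$ with density*
$$\frac1{\ell(v)}\prod_{w\text{ above }v}\frac{\ell(w-p)}{\ell(w)}. \tag{1}$$
*For $T\sim\mathcal T(S)$ we have $T-p\sim\mathcal T(S-p)$, and insertion samples the conditional law of $T$ given $T-p$.*

The stream is therefore a stationary Gibbs sampler. A step on slot $i$ acts on functions as the orthogonal projection
$$P_if=\mathbb E[f\mid X_{-i},\,T-X_i],$$
where $X_{-i}$ lists the other slots. We write $\mathcal E(f)=\sum_i\|f-P_if\|^2$ for the Dirichlet form. Surviving cuts force correlation:

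**Lemma 2** *$N(t)\le n\rho(t)$. In particular, $N(t)\ge\frac12$ implies $\tau\ge t/(\log n+2)$.*

The memory is visible in anomaly scores.

**Example 1** (A PERSISTENT SCORE.) Let $\mu$ be uniform on $[0,1]$. Score the query $x=2$ by its displacement, which is the size of its sibling upon insertion (Guha et al., 2016, Lemma 1). Let $\theta$ be the root threshold, and let $n\to\infty$.

With probability $1/2$ the query is separated at the root and scores $n$. With probability $1/(2(2-\theta))$ it is separated at the next node and scores about $(1-\theta)n$. Otherwise it scores less. So the mean score exceeds $0.73n$ given $\theta<0.1$, and is below $0.56n$ given $\theta>0.9$.

By Theorem 1(a), both bounds hold at every $t\le t_-$ when we condition on the *initial* threshold. Averaging one tree over polynomially many windows therefore does not recover the score of the forest.

## 3. Cuts on a Stream

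### 3.1. Retention of Cuts

A cut disappears only when one side of its region has no sample points. This is very unlikely unless the region first shrinks, which happens when insertions create new ancestors of the cut. An ancestor can be created or removed only when the slab it cuts off holds a single point. It must therefore be close to a parallel ancestor or to the boundary.

This leads to the following **pebble game**. Start with no pebbles on $(0,\infty)$. A pebble at $y$ may be added or removed if $y\le\delta$ or if another pebble lies in $[y-\delta,y)$.

Let $B_j$ be the set of vectors $0<y_1<\dots<y_j$ whose gaps $y_1,y_2-y_1,\dots,y_j-y_{j-1}$ are, in some order, at most $\delta,2\delta,\dots,2^{j-1}\delta$. Then
$$\operatorname{vol}(B_j)\le j!\,\delta^j\,2^{j(j-1)/2}. \tag{2}$$

**Lemma 3** *If a play never has more than $j$ pebbles, then every pebble is at most $(2^j-1)\delta$, and every configuration with exactly $j$ pebbles belongs to $B_j$.*

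Fix a cube $Q=\prod_iQ_i\subseteq[0,1]^d$ of side $s$, a margin $D\le s/8$, and positive integers $j,M$. Put $\delta=D2^{-j}$. Let $Q'$ and $K$ be the concentric cubes of sides $s-2D$ and $s/2$. The nodes whose bounding boxes contain $K$ form a path from the root, possibly empty, which we call the *$K$-path*.

**Definition 3** *A **test box** is a set $\{x\in Q: x_i\in I,\ x_k\in Q'_k\text{ for all }k\in J\}$, where $I\subseteq Q_i$ is an interval of length $\delta$ and $J$ consists of at most $M$ coordinates other than $i$. A sample is **dense** if every test box has two sample points in its interior.*

*A **critical tuple** consists of $j$ cuts on the $K$-path, parallel to one face of $Q$, whose inward distances from that face, listed from the top down, form a vector in $B_j$.*

*A step is **safe** if (i) the sample before it is dense, (ii) the cuts on the $K$-path after it use at most $M$ coordinates, and (iii) the node it creates belongs to no critical tuple.*

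**Lemma 4** *Let $c$ be an initial cut that passes through $Q'$ and whose region contains the interior of $Q$. As long as all steps are safe, $c$ survives and none of its ancestors passes through $Q'$.*

**Lemma 5** *Let $n\ge4$, $t\ge1$ and $q=\delta s^{d-1}(1-2D/s)^M/(2R)$. During $t$ windows:*

- *Condition (i) fails with probability at most $20\,t\,d^{M+1}(s/\delta)e^{-nq/4}$.*
- *Condition (ii) never fails if $M\ge d$. It fails with probability at most $nt2^{-M}$ if $Q=[0,1]^d$.*
- *Condition (iii) fails with probability at most $2tj\cdot j!\,d^{1-j}2^{-j^2/2}$.*

For Theorem 1 we take $Q$ to be the whole cube. For Theorem 3 we use a grid of small cubes, and need each to contribute its own cut.

**Lemma 6** *Let $S$ be dense. With probability at least $1/4$, a tree from $\mathcal T(S)$ has a node whose region contains the interior of $Q$, whose cut passes through $K$, and whose bounding box contains $K$ and has sides at most $(16d^2+1)s$.*

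### 3.2. Erasure of Cuts

For the upper bounds we construct a random sequence of deletions and reinsertions that erases a tree without passing through states that are too unlikely. Fix $m\ge d$, large in terms of $R$, and put $h=\lceil30R\log m\rceil$.

**Definition 4** *A set $A$ of $r$ points, $2\le r\le m$, is **regular** if the following hold for some coordinate. List the points as $a_1,\dots,a_r$ in increasing order of that coordinate, and let gap $k$ be the interval between $a_k$ and $a_{k+1}$ in that coordinate.*

- *(R1) Every gap has length at least $\ell(A)/m^6$.*
- *(R2) Any $b\ge h$ consecutive gaps have total length at least $b\,\ell(A)/(8Rdr)$.*
- *(R3) If $V=\{a_k,\dots,a_r\}$ has at least $h$ points and $p\in V\setminus\{a_k,a_r\}$, then $\ell(V-p)\ge\ell(V)/2$.*

**Lemma 7** *For $2\le r\le m$, a set of $r$ independent points from $\mu$ conditioned on any box is regular with probability at least $1-m^{-2}$.*

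A *comb* on $A$ has a set of cuts in distinct gaps, called its *spine*. These divide $A$ into consecutive *blocks*, and each block carries a tree. The leftmost spine cut is the root. Its children are the tree of the first block and the comb on the remaining blocks. Every tree is a comb with an empty spine.

Suppose that $v=1$ or that gap $v-1$ carries a spine cut, so that $a_v$ is first in its block. We allow two *moves* at gap $v$:

- **Add** a spine cut, deleting $a_v$ from the tree of its block and making $\{a_v\}$ a block.
- **Remove** the spine cut, inserting $a_v$ into the tree of the next block.

Neither move changes $T-a_v$.

---

**Algorithm 1** Toggle$(u,v,\theta)$.

*Requires:* $\theta$ lies in gap $v$; either $u=0$ or gap $u$ carries a spine cut; no gap strictly between $u$ and $v$ carries one.

1. If $v=u+1$, add the spine cut $\theta$ if it is absent, remove it if it is present, and return.
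2. Put $L=v-u$ and $W=\{k:|k-\frac{u+v}2|\le\frac12(1+L/\log m)\}$.
3. Draw $\theta'$ uniformly from the union of the gaps in $W$. Let $k$ be its gap.
4. Call Toggle$(u,k,\theta')$, then Toggle$(k,v,\theta)$, then Toggle$(u,k,\theta')$.

---

The random midpoint in Line 3 spreads the intermediate states over many configurations. This produces the factor $\frac12$ in $\Lambda$.

For $p\in A$, let $\nu_p$ be the law of $(T,T')$, where $T\sim\mathcal T(A)$ and $T'$ is obtained by deleting and reinserting $p$.

**Lemma 8** *Let $A$ be regular and $T\sim\mathcal T(A)$. Let $T^\dagger$ be the result of Toggle$(0,r-1,\theta)$, with $\theta$ uniform in the last gap. Then $T^\dagger$ is independent of $T$, and every measurable pseudometric $\Delta$ on trees satisfies*
$$\mathbb E\,\Delta(T,T^\dagger)^2\le\Gamma(m)\sum_{p\in A}\int\Delta^2\,d\nu_p,$$
*where $\Gamma(m)\ge1$ and $\log\Gamma(m)\le\frac12\log^2m+\log m\log d+O(\log m\log\log m)$.*

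Applied to the whole sample, this gives a spectral gap.

**Lemma 9** *For large $n$ and $d\le n$, every $f$ satisfies $\operatorname{Var}f\le(8n+20\Gamma(n))\,\mathcal E(f)$.*

For Theorem 3 we apply Lemma 8 to small subtrees, which contain almost all the cuts.

**Lemma 10** *The expected number of internal nodes whose point set has more than $m$ points or is not regular is at most $13Rn/m$.*

## 4. The East Model and Other Related Work

### 4.1. The East Model

In the East model (Jäckle & Eisinger, 1991), a site on a line may change state only if a designated neighbor is vacant. Its logarithmic energy barrier was described by Sollich & Evans (1999). At vacancy density $q$, its relaxation time is $2^{(1/2+o(1))\log^2(1/q)}$ (Aldous & Diaconis, 2002; Cancrini et al., 2008). Chleboun et al. (2014) treat finite intervals, and Faggionato et al. (2012) give a survey. Our $\Lambda$ corresponds to $n$ sites at density $1/(nd)$.

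We borrow two ideas from this literature. Lemma 3 adapts the counting argument of Chung et al. (2001) to real positions. Algorithm 1 is the reversible pebbling recursion of Bennett (1989), with random midpoints playing the role of the overlapping blocks of Cancrini et al. (2008). We analyze it as a flow in the sense of Sinclair (1992).

The East theorems themselves do not apply here, because the ancestors of a cut do not evolve autonomously. Their moves depend on a changing sample and on cuts in other coordinates, and they carry subtrees that must be kept in equilibrium. Our contribution is to find the constraint inside the update rules and to control these dependencies.

### 4.2. Other Related Work

Whether deletions preserve the law of a random data structure is a classical question (Knuth, 1977). For random cut trees, Guha (2026) shows that among rules based on side lengths, only proportional choice of the coordinate has this property, up to fixed coordinate weights. Guha (2027) studies the information about the data that the maintained boxes retain. The maintenance guarantees in these papers concern the law at one time, whereas we study the joint law at two times. The relation to Mondrian trees (Roy & Teh, 2008; Lakshminarayanan et al., 2014) is used in Lemma 10.

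Comparable structures forget quickly. In a treap (Seidel & Aragon, 1996), each random priority leaves with its key, so one sliding window erases everything. The closest Markov chain we know removes a leaf of a uniform cladogram and reattaches it to a uniform edge. It relaxes in $\Theta(n^2)$ steps (Aldous, 2000; Schweinsberg, 2002).

## 5. Conclusions and Future Work

A random cut tree forgets a deleted point exactly, but keeps its own random choices for a quasi-polynomial time. Where fresh randomness is wanted, the tree can be rebuilt once per window, at an amortized cost of one extra insertion per step.

Our results are asymptotic. The error term in the exponent is too large to predict lifetimes at practical sample sizes, and we report no experiments. It remains open to determine that term, to prove the upper bound of Theorem 3 for sliding windows, and to treat shingled streams, whose points are dependent.

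---

# Supplementary Material

Coincidences among coordinates and independently drawn thresholds have probability zero, and we ignore them.

## A. Proofs for Section 2

**Proof of Lemma 1.** The density of a tree is immediate from Definition 1. Insertion passes an ancestor $w$ with probability $\ell(w-p)/\ell(w)$, and then draws the new cut with density $1/\ell(v)$. This gives (1), which is the ratio of the densities of $T$ and $T-p$. The only tree from which insertion can produce $T$ is $T-p$. So inserting $p$ into $U\sim\mathcal T(S-p)$ gives $T\sim\mathcal T(S)$ with $T-p=U$, and the remaining claims follow. ∎

**Proof of Lemma 2.** Partition the line into dyadic intervals $b$ of equal length, and let $Z_b$ count the thresholds in $b$. Then
$$N(t)\le\sum_b\mathbb E[Z_b(\omega_0)Z_b(\omega_t)]\le\sum_b(\mathbb EZ_b)^2+\rho(t)\sum_b\mathbb EZ_b^2 .$$
Let the length tend to zero. The first sum on the right tends to $0$, since the thresholds have no atoms. The second tends to $n-1$, since they are distinct.

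Finally, $\rho(t)$ is the norm of the $t$-window operator on mean-zero functions, so $\rho(t)\le2^{-\lfloor t/\tau\rfloor}$. If $N(t)\ge\frac12$, this gives $\lfloor t/\tau\rfloor\le\log(2n)$. ∎

## B. Lower Bounds

**Proof of Lemma 3.** We use induction on $j$, the case $j=0$ being trivial. Take a configuration with $k\le j$ pebbles. Moves are reversible, so run the play backwards to the empty configuration. Number the $k$ pebbles in order of first removal.

Let $y$ be the $i$th pebble, and let $z$ be its left neighbor in the configuration, or $0$ if it has none. The interval $(z,y)$ starts empty. Until $y$ is first removed, $k-i+1$ pebbles stay fixed outside this interval, so it holds at most $j-k+i-1<j$ pebbles. The moves inside it, measured from $z$, form a legal play. By induction they reach no further than $z+(2^{j-k+i-1}-1)\delta$.

Since the removal of $y$ is legal, $y-z\le2^{j-k+i-1}\delta$. For $k=j$ this is membership in $B_j$. In general, the gaps sum to at most $(2^j-1)\delta$. ∎

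**Proof of Lemma 4.** Translate so that $Q=[0,s]^d$. On the lower face in coordinate $i$, place a pebble at $y>0$ for each ancestor $(i,y)$ of $c$ that has $c$ on its upper side. Treat upper faces symmetrically. Initially there are no pebbles. We maintain three invariants:

- The cut $c$ is present.
- Every face has followed a legal play with fewer than $j$ pebbles.
- At most $M$ coordinates carry pebbles.

By Lemma 3, the second invariant keeps all pebbles below $D/2$. In particular, no ancestor passes through $Q'$.

Consider a safe step that deletes $p$ from a sample $S$. Use the test boxes in which $J$ consists of the coordinates other than $i$ that carry pebbles. They give the following fact.

> $(*)$ For each $i$ and each open interval $I\subseteq Q_i$ of length $\delta$, some $x\in S-p$ has $x_i\in I$ and satisfies the constraints of all ancestors of $c$ in coordinates other than $i$.

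If $I$ is at distance at least $D/2$ from both ends of $Q_i$, then $x$ lies in the region of $c$. Taking $I$ on either side of the threshold of $c$ shows that $c$ survives the deletion. Taking $I=(D-\delta,D)$ and its mirror image, in every coordinate, shows that the bounding box of $c$ contains $K$ after the deletion. It then does so after the insertion as well.

Suppose the deletion removes, or the insertion creates, an ancestor $w$ with pebble $y$, say on the lower face in coordinate $i$. The lower child of $w$ is the deleted or inserted point, so it contains no point of $S-p$.

If this move were illegal, then $y>\delta$ and $[y-\delta,y)$ would hold no pebble. Take $x$ from $(*)$ with $I=(y-\delta,y)$. An ancestor of $w$ in coordinate $i$ has threshold below $y-\delta$ if $w$ is on its upper side, and above $y$ otherwise. Hence $x$ reaches $w$ and enters its lower child, a contradiction. So the move is legal.

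After the step, all ancestors of $c$ lie on the $K$-path. Condition (ii) therefore restores the third invariant. Suppose a face now had $j$ pebbles. They increase from the top down, and by Lemma 3 they form a critical tuple containing the new node. Condition (iii) excludes this. ∎

**Proof of Lemma 5.** Condition on the sequence of slots. The state after each step still has the stationary law.

*(i)* It suffices to check grid intervals of length $\delta/2$ and maximal sets $J$. This gives at most $2d^{M+1}s/\delta$ boxes, each of mass at least $q$.

Fix one box, with mass $\lambda/n$. It initially holds fewer than two points with probability at most $(1+\lambda)e^{-\lambda/2}$. A step lowers its count below two only if the box holds the deleted point and exactly one other. This has probability at most $(\lambda^2/n)e^{-\lambda/2}$. The total is at most $(1+\lambda+t\lambda^2)e^{-\lambda/2}\le10te^{-\lambda/4}$, and $\lambda\ge nq$.

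*(ii)* Given the cuts above it, a node $v$ on the $K$-path cuts through $K$ with probability $\ell(K)/\ell(v)$, and this ends the path. For the unit cube the probability is at least $1/2$. So the path has more than $M$ nodes with probability at most $2^{-M}$. Sum over the $nt$ steps.

*(iii)* At most one cut on the path passes through $K$. Hence, for every sample, $\mathbb E\sum_v1/\ell(v)\le1/\ell(K)$, where the sum is over the path. The expected number of its cuts in any set of total length $x$ is therefore at most $x/\ell(K)$.

The same bound holds conditionally below any node of the path. Apply it $j$ times, and use (2) and $\delta/\ell(K)\le2^{-j}/(4d)$. The expected number of critical tuples is at most
$$2d\,\operatorname{vol}(B_j)\,\ell(K)^{-j}\le j!\,d^{1-j}2^{-j^2/2}=:\beta .$$
The nodes of a tuple have at most $2j$ leaf children. The stationary law is symmetric in the slots, so the point just inserted is such a child with probability at most $2j\beta/n$. Sum over the $nt$ steps. ∎

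**Proof of Theorem 1(a).** Take
$$Q=[0,1]^d,\quad M=\lceil\log^3n\rceil,\quad D=\frac1{8M},\quad j=\lfloor\log n-8\log\log n\rfloor .$$
Then $nq=\Omega(\log^5n)$, $d^{M+1}=2^{O(\log^4n)}$ and $t_-\le2^{2\log^2n}$. So the first two probabilities in Lemma 5 are $o(1)$. Because $d\le n$, the third is at most $t_-2^{-\Lambda+O(\log n\log\log n)}$, which is $o(1)$ for large $C$.

A dense sample has $\ell(X)\ge d/2$, so its root cut misses $Q'$ with probability at most $4D=o(1)$. Lemma 4 now proves survival.

On the same event, the root at time $t$ is either the initial root or a cut that misses $Q'$. By stationarity the latter has probability $o(1)$. ∎

**Proof of Lemma 6.** Follow the nodes whose regions contain the interior of $Q$. By denseness, their bounding boxes contain $K$. This path ends at the first node $v$ whose cut passes through $Q$. Given the cuts above $v$, the cut of $v$ is uniform on a subset of the cuts through $Q$ that includes all cuts through $K$. So it passes through $K$ with probability at least $1/2$.

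Fix a face of $Q$. Consider the initial part of the path on which the bounding box extends at least $8d^2s$ beyond that face. Every parallel cut outside the face and within that distance is available, and ends this part. Thus $\mathbb E\sum_w1/\ell(w)\le1/(8d^2s)$ over this part.

The cuts through $Q$ have total length $ds$, so this part contains $v$ with probability at most $1/(8d)$. Summing over the $2d$ faces loses at most $1/4$. ∎

**Proof of the lower bound in Theorem 3.** Put $j=\lceil\sqrt{2\log t}+2\log\log t\rceil$. Let $1/s$ be the largest integer with $ns^d\ge C_12^j\log t$, where $C_1$ is large in terms of $d$ and $R$. For $C'\ge4$ and large $t$, this integer exists whenever the claimed bound is at least $1$.

Tile the unit cube by cubes $Q$ of side $s$, and take $D=s/8$ and $M=d$. For each cube, $nq=\Omega(C_1\log t)$. Also
$$j^2/2-\log t\ge j\log\log t,\qquad \log j=\tfrac12\log\log t+O(1).$$
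So for large $t$, conditions (i) and (iii) each fail with probability at most $1/100$, and condition (ii) always holds.

By Lemmas 4 and 6, each cube has, with probability at least $1/5$, a cut as in Lemma 6 that survives $t$ windows. The initial bounding box of such a cut contains the centers of at most $(16d^2+2)^d$ cubes. Hence
$$N(t)=\Omega(s^{-d})=\Omega\big(n2^{-j}/\log t\big),$$
which implies the claim. The argument applies to both schemes, and uses only the lower bound on the density in the unit cube. ∎

## C. Upper Bounds

**Proof of Lemma 7.** Order the points along a longest side of the box, and scale that side to length $1$. Then $\ell(A)\le d\le m$, and the marginal density on that side is at most $R$.

Two points are within $m^{-5}$ in this coordinate with probability at most $Rm^{-3}$. This handles (R1).

If (R2) fails, then for some $b\ge h$ a point is followed by $b$ others within distance $b/(8Rr)$. This has probability at most
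$$r\sum_{b\ge h}\binom rb\Big(\frac b{8r}\Big)^b\le m^2(e/8)^h .$$

For (R3), removing $p$ does not change the range in the ordering coordinate. Condition on all values of that coordinate. In any other coordinate, each point falls in a given outer quarter of the side with probability at least $1/(4R)$, independently. Except with probability $2dh(1-1/(4R))^{h-1}$, the last $h$ points include two in each outer quarter of each such side. Then (R3) holds.

The three failure probabilities sum to at most $m^{-2}$ for large $m$. ∎

**Proof of Lemma 8.** Write $\ell=\ell(A)$, $\varepsilon=1/\log m\le1/8$ and $H=h\log m$.

*The recursion.* A call of length $L\ge2$ makes calls of lengths in $[L/4,3L/4]$. By induction, their requirements hold, and a completed call changes the spine only at its own threshold.

Condition on all thresholds drawn for the spine. By Lemma 1, each move preserves the property that the block trees are independent random cut trees. Only the tree of the last block can depend on $T$. At the end that block is $\{a_r\}$, so $T^\dagger$ is independent of $T$.

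*Lengths.* If $L\ge H$, the lengths of the subcalls lie in $(1\pm2\varepsilon)L/2$. Let $g_*\le\log m$ be the least $g\ge0$ with $(r-1)2^{-g}<10H$. We have $(1-2\varepsilon)^{\log m}\ge1/10$ and $(1+2\varepsilon)^{\log m}\le8$. By induction, a call at depth $g\le g_*$ therefore has
$$(r-1)2^{-g}/10\le L\le8(r-1)2^{-g}.$$
In particular, $L\ge H$ at depths below $g_*$, and $L\le80H$ at depth $g_*$. The recursion thus has depth at most $G=g_*+z$, where $z=O(\log\log m)$.

*Spine thresholds.* At depth $g<g_*$, the set $W$ contains at least $\varepsilon L\ge h$ gaps. By (R2), the threshold drawn there has conditional density at most $\lambda_g/\ell$, where
$$\lambda_g=160\,R\,d\,2^g\log m .$$
Call the initial threshold, and those drawn at depths at least $g_*$, *exceptional*. By (R1), each has conditional density at most $m^6/\ell$. A branch of the recursion has at most $z+1$ of them.

Give each move its address in the ternary recursion tree. There are at most $3^{G+1}=m^{O(1)}$ addresses. Fix an address, a point $p$ and an integer $\kappa$. Restrict to the event that a move of $p$ occurs at this address and that the larger of its two spines has $\kappa$ cuts.

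Those cuts are among the initial threshold and the thresholds drawn by the enclosing calls. Sum over the possible subsets and their orders. On our event, the sorted vector of spine thresholds has density at most $\Gamma_1\ell^{-\kappa}$, where
$$\Gamma_1=2^{G+1}(G+1)!\;m^{6(z+1)}\prod_{g<g_*}\lambda_g .$$
Since $\sum_{g<g_*}g\le\frac12\log^2m$, we have
$$\log\Gamma_1\le\tfrac12\log^2m+\log m\log d+O(\log m\log\log m).$$

*Comparison with $\nu_p$.* Let $T^+$ and $T^-$ be the two trees of the move, with and without the toggled cut $\theta$. The pair is determined by $(T^-,\theta)$. Let $\varphi$ be the product of the densities of the block trees of $T^-$. On our event, the pair has density at most $\Gamma_1\ell^{-\kappa}\varphi$.

Under $\mathcal T(A)$, the tree $T^-$ has density at least $\ell^{-(\kappa-1)}\varphi$. By (1), the pair therefore has density under $\nu_p$ at least
$$\ell^{-\kappa}\varphi\prod_V\frac{\ell(V-p)}{\ell(V)},$$
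where $V$ runs over the point sets of the spine nodes above $\theta$. Each $V$ is a suffix of $A$, and $p$ is neither its first nor its last point.

If $|V|\ge h$, the factor is at least $1/2$ by (R3). Otherwise it is at least $m^{-6}$ by (R1). In the second case, the cut of $V$ lies in a gap $k$ with $r-k<h$. It is then either the initial threshold or was drawn by a call of length less than $4h\le H$. So it is exceptional.

Hence the product is at least $2^{-(G+1)}m^{-6(z+1)}$. On our event, the law of $(T^-,T^+)$ is at most $2^{G+1}m^{6(z+1)}\Gamma_1\,\nu_p$.

*Conclusion.* By the triangle and Cauchy–Schwarz inequalities, $\Delta(T,T^\dagger)^2$ is at most $3^{G+1}$ times the sum of $\Delta(T^-,T^+)^2$ over the moves. Take expectations and sum over addresses, $\kappa$ and $p$. The resulting constant is $\Gamma_1\cdot2^{O(\log m\log\log m)}$. ∎

**Proof of Lemma 9.** Assume $\mathbb Ef=0$. Put $m=n$, $\Gamma=\Gamma(n)$ and $\bar f=\mathbb E[f\mid X]$. Let $\chi(X)$ indicate that $X$ is regular. By Lemma 7, $\mathbb E\chi\ge\frac12$.

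Fix a regular $X$ and apply Lemma 8 with $\Delta(T,T')=|f(X,T)-f(X,T')|$. By independence, its left side is at least $\operatorname{Var}(f\mid X)$. Under $\nu_{X_i}$, the function $P_if$ agrees on the two trees, and each tree has law $\mathcal T(X)$. So
$$\int\Delta^2\,d\nu_{X_i}\le4\,\mathbb E[(f-P_if)^2\mid X]. \tag{3}$$
It follows that $\mathbb E[\chi\,(f-\bar f)^2]\le4\Gamma\mathcal E(f)$.

By Lemma 1, the function $g_i=\mathbb E[P_if\mid X]$ does not depend on $X_i$. The Efron–Stein inequality and Jensen's inequality give
$$\|\bar f\|^2\le\sum_i\|\bar f-g_i\|^2\le\mathcal E(f).$$
Adding the two bounds, $\mathbb E[\chi f^2]\le5\Gamma\mathcal E(f)$.

To remove $\chi$, run one sliding window from $\omega$ to $\omega'=(X',T')$. Step $i$ changes $f$ by $2\|f-P_if\|^2$ in mean square, so $\mathbb E(f(\omega)-f(\omega'))^2\le2n\mathcal E(f)$. Since $X'$ is independent of $\omega$,
$$\tfrac12\|f\|^2\le\mathbb E[\chi(X')f(\omega)^2]\le4n\mathcal E(f)+10\Gamma\mathcal E(f).\qquad∎$$

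**Proof of Theorems 1(b) and 2.** Put $\Gamma'=8n+20\Gamma(n)$. Under random replacement, the step operator $\frac1n\sum_iP_i$ is positive semidefinite. By Lemma 9, its norm on mean-zero functions is at most $1-1/(n\Gamma')$.

For sliding windows, let $f_0=f$ have mean zero, and obtain $f_1,\dots,f_n$ by applying the $n$ projections in turn. By orthogonality,
$$\sigma:=\|f\|^2-\|f_n\|^2=\sum_k\|f_k-f_{k-1}\|^2 .$$
Each $P_i$ has some $f_k$ in its range, so $\|f-P_if\|^2\le\|f-f_k\|^2\le n\sigma$. Lemma 9 gives $\|f\|^2\le\Gamma'n^2\sigma$.

Under either scheme, therefore,
$$\rho(t)\le\exp\big(-t/(2n^2\Gamma')\big).$$
For large $C$ this gives $\rho(t_+)\le n^{-2}$, so $\tau\le t_+$. Lemma 2 gives $N(t_+)\le1/n$, which proves Theorem 1(b).

Theorem 1(a) and Lemma 2 give $\tau\ge t_-/(\log n+2)$. Increasing $C$ absorbs the denominator. ∎

**Proof of Lemma 10.** Independently of the sample, split $[0,1]^d$ recursively forever, using a uniform cut through each box. Contract the cuts that do not separate sample points. A uniform cut conditioned on meeting a bounding box is uniform on that box, so the result has law $\mathcal T(X)$.

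Match each node with the largest box that has its point set. Whether a box is matched depends only on which points fall in it and in its sibling. Given this information and the cuts above the box, its points are independent draws from $\mu$ conditioned on the box. By Lemma 7, the expected number of irregular internal nodes with at most $m$ points is at most $n/m^2$.

Now consider a matched box with $r>m$ points. In each coordinate, the expected distance between the order statistics of ranks $\lceil r/4\rceil$ and $r+1-\lceil r/4\rceil$ is at least $1/(3R)$ times the side length. So with probability at least $1/(3R)$, both children of the node have at least $m/4$ points.

The nodes with at least $m/4$ points form a tree with at most $4n/m$ leaves, and hence at most $4n/m$ branching nodes. The expected number of nodes with more than $m$ points is therefore at most $12Rn/m$. ∎

**Proof of the upper bound in Theorem 3.** We follow a marked cut. Consider functions $f(X,T,c)$, where $c$ is a cut of $T$, with the norm
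$$\|f\|^2=\mathbb E\sum_{c\in T}f(X,T,c)^2 .$$
Define $\hat P_if(X,T,c)$ to be $0$ if deleting $X_i$ removes $c$. Otherwise it is the expected value of $f(\cdot,\cdot,c)$ after a step on slot $i$. By Lemma 1, $\hat P_i$ is an orthogonal projection. Its range consists of the functions that vanish on the removed cut and otherwise depend only on $(X_{-i},T-X_i,c)$.

Put $\hat P=\frac1n\sum_i\hat P_i$, $u=\lfloor nt/2\rfloor$ and $f=\hat P^u\mathbf 1$. Then $0\le f\le1$, and
$$N(t)\le\langle\mathbf 1,\hat P^{2u}\mathbf 1\rangle=\|f\|^2 .$$
The spectrum of $\hat P$ lies in $[0,1]$, where $x^{2u}(1-x)\le1/(2u+1)$. Since $\|\mathbf 1\|^2=n-1$,
$$\sum_i\|f-\hat P_if\|^2=n\langle f,(I-\hat P)f\rangle\le\frac nt. \tag{4}$$

Fix $X$ and a regular subset $A$. Condition on $A$ being the point set of a node, and on all cuts outside its subtree. By Lemma 1, the subtree has law $\mathcal T(A)$.

Associate with each subtree the vector of values of $f$ on its cuts, extended by zero to all other cuts. Let $\Delta$ be the Euclidean distance between these vectors, and apply Lemma 8. The independent trees $T$ and $T^\dagger$ almost surely share no cut, so $\Delta(T,T^\dagger)^2$ is at least the squared norm of the first vector. Under $\nu_{X_i}$, the corresponding vectors of $\hat P_if$ agree. Arguing as in (3), the conditional expectations satisfy
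$$\mathbb E\sum_cf^2\le4\Gamma(m)\sum_{i:X_i\in A}\mathbb E\sum_c(f-\hat P_if)^2,$$
where $c$ runs over the cuts of the subtree.

Remove the conditioning and sum over $A$. The left side then counts every cut whose own point set is regular. On the right side, each cut occurs in at most $m$ subtrees, because their point sets are strictly nested and have size at most $m$. For the remaining cuts use $f\le1$ and Lemma 10. Together with (4), this gives
$$N(t)\le\frac{4m\Gamma(m)\,n}{t}+\frac{13Rn}{m}.$$

For fixed $d$, there is a constant $C_2$ with $\log(m^2\Gamma(m))\le\frac12\log^2m+C_2\log m\log\log m$. Take
$$m=\big\lfloor2^{\sqrt{2\log t}}(\log t)^{-2C_2}\big\rfloor .$$
For large $t$ we have $m^2\Gamma(m)\le t$. Hence $N(t)\le(4+13R)\,n/m$, which is the claimed bound. ∎
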